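# Unit-wise Natural Gradient Learning of Random Networks: A Sharp Transition to Grandmother Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit-wise natural gradient method of Amari, Karakida and Oizumi multiplies the gradient of each neuron by the explicit inverse of its own Fisher information matrix. The method is derived for a random network. We ask whether a wide network stays near its random state under this rule, and what it learns. We solve the continuous-time dynamics for one hidden layer of ReLU units with Gaussian inputs, where the explicit Fisher matrix is exact. There is a sharp transition in the ratio of the initial bias variance $\sigma_b^2$ to the weight variance $\sigma_w^2$. Below it, no unit moves appreciably and the network performs kernel regression. Above it, the network fits all the examples while its outputs on new inputs remain asymptotically unchanged. A typical example is then stored abruptly in one rarely firing neuron, which can be identified before learning starts. For binary labels, the training error converges to $\exp(-\tau^{1+\sigma_w^2/\sigma_b^2})$ in a rescaled time $\tau$. With the standard scaling and a sufficiently large polynomial width, a linear teacher is learned when $\sigma_b<\sigma_w$ and is not learned at all when $\sigma_b>\sigma_w$.

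## 1 Introduction

Natural gradient learning (Amari, 1998) becomes inexpensive when one keeps only the blocks of the Fisher information matrix that belong to single units (Ollivier, 2015). Amari, Karakida and Oizumi (2018) inverted such a block in closed form for Gaussian inputs. They proposed the resulting algorithm for ReLU units followed by a fixed random linear layer. Their justification concerns the random initial state, and they note that learning takes the weights away from it.

Later work suggests that a large width removes this difficulty. A wide network trained by gradient descent stays close to its initial state and behaves as a kernel machine (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). The same holds for the exact natural gradient (Zhang et al., 2019). The closest result to ours is by Karakida and Osawa (2020), who proved linear dynamics for a unit-wise natural gradient in wide deep networks. Their blocks are damped and computed from a fixed finite sample, and they leave the closed-form algorithm aside. Liang and Montúfar (2024) proved that mirror flows with coordinate-wise potentials also remain near the initial state.

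We show that the closed-form algorithm has a second phase. Consider $m$ hidden units, $m^\kappa$ inputs and output weights of size $m^{-\beta}$, and put

$$\rho=\frac{\sigma_b^2}{\sigma_w^2+\sigma_b^2},\qquad \rho_c=1-\beta+\frac\kappa2. \tag{1}$$

For $\rho<\rho_c$ and $\beta<1$, we prove the kernel description, without damping and for polynomially many examples. For $\rho>\rho_c$, we prove that it fails, and we obtain the nonlinear dynamics that replace it. The Fisher information of a unit is roughly its firing probability. A rarely firing unit that happens to respond to a training example therefore learns very fast. Learning makes it more selective, which makes it faster still. It ends as a "grandmother cell" for that example before the other units have changed the output.

Poor generalization has been found before for the exact natural gradient in linear networks (Kerekes et al., 2021) and for gradient descent from a large initial scale (Mehta et al., 2020). The transition found here has a different cause. It is governed by extreme values among the units and does not depend on the overall scale of the hidden parameters.

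## 2 Random networks and unit-wise natural gradient learning

Let $x\sim N(0,I_n)$, $x^*=(x,1)$ and $\varphi(u)=\max(u,0)$. For $Z\sim N(0,1)$ with density $g$, put $Q_j(h)=\mathrm E[(Z-h)^j;\,Z>h]$. We use the standard estimates

$$g(h)\le(1+|h|)Q_0(h),\qquad Q_j(h)=\frac{j!\,g(h)}{h^{j+1}}\bigl(1+O(h^{-2})\bigr)\quad(h\to\infty). \tag{2}$$

A unit has parameter $\theta=(w,b)$ with $w\neq0$, direction $\hat w=w/|w|$ and threshold $h=-b/|w|$. It *fires* on $x$ when $u=\theta\cdot x^*>0$, which has probability $p=Q_0(h)$. Its Fisher information matrix (Amari, Karakida and Oizumi, 2018) is

$$G(\theta)=\mathrm E\bigl[x^*x^{*T};\,u>0\bigr]=\begin{pmatrix}Q_0(h)I+hg(h)\hat w\hat w^T&g(h)\hat w\\ g(h)\hat w^T&Q_0(h)\end{pmatrix}. \tag{3}$$

We study the network

$$f_t(x)=m^{-\beta}\sum_{i=1}^m v_i\bigl\{\varphi(\theta_i(t)\cdot x^*)-\varphi(\theta_i(0)\cdot x^*)\bigr\},\qquad \tfrac12\le\beta\le1. \tag{4}$$

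The standard scaling is $\beta=1/2$. Initially $w_i\sim N(0,\sigma_w^2I/n)$ and $b_i\sim N(0,\sigma_b^2)$, where $\sigma_w,\sigma_b>0$. The $v_i$ are not trained, and are either standard Gaussians or uniform signs. The training inputs $x_1,\dots,x_N$ and a test input $x_0$ follow $N(0,I_n)$. All these variables are independent.

The labels are any numbers with $|y_k|\le\log m$. Unless stated otherwise they may depend on the initial network, so subtracting the initial output in (4) only amounts to shifting them.

Put $r_k=y_k-f_t(x_k)$, $u_{ik}=\theta_i\cdot x_k^*$ and $\xi_k=x_k^*/\sqrt n$. For the squared loss, the algorithm in continuous time is

$$G(\theta_i)\,\dot\theta_i=q\,v_i\sum_{k=1}^N r_k\,\varphi'_{ik}\,\xi_k,\qquad q=\frac{m^{\beta-1}}{\sqrt n}. \tag{5}$$

The constant $q$ only fixes the unit of time. The $i$-th diagonal block of the Fisher matrix of (4) is $m^{-2\beta}v_i^2G(\theta_i)$. Hence (5) is the exact unit-wise natural gradient when $v_i=\pm1$. For Gaussian $v_i$, the factor $v_i^2$ is replaced by its mean, as in the original algorithm.

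In (5), $\varphi'_{ik}(t)\in[0,1]$ is measurable, equals $1$ when $u_{ik}>0$, and equals $0$ when $u_{ik}<0$. This defines a differential inclusion with an upper semicontinuous, compact and convex right side. Absolutely continuous solutions therefore exist, and can be continued while they stay in a compact subset of $\{w_i\ne0\text{ for all }i\}$ (Filippov, 1988). Our statements hold for every solution.

Since $\dot u_{ij}=0$ almost everywhere on $\{u_{ij}=0\}$, we have, for $0\le j\le N$,

$$\dot f_t(x_j)=\sum_{k=1}^NK_{jk}(t)r_k,\qquad K_{jk}(t)=\frac1m\sum_iv_i^2\varphi'_{ij}\varphi'_{ik}\,\xi_j^TG(\theta_i)^{-1}\xi_k. \tag{6}$$

We write $K(t)$ for the matrix with $1\le j,k\le N$.

We let $m\to\infty$ with $n=\lceil m^\kappa\rceil$, where $\kappa>0$ is fixed. Then $q\asymp m^{-\rho_c}$. We abbreviate

$$\gamma=\sigma_w^2/\sigma_b^2=1/\rho-1,\qquad \lambda=\beta-\kappa/2=1-\rho_c,\qquad \Delta=|\rho-\rho_c|.$$

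The notation $A\lesssim B$ means $A\le(\log m)^CB$ for a constant $C$ and large $m$. We write $A\approx B$ when also $B\lesssim A$. "With high probability" means with probability tending to $1$.

## 3 Dual coordinates of a single unit

The metric (3) is dually flat in the sense of information geometry (Amari, 2016). Its dual coordinates are built from the mean output of the unit and the center of its receptive field,

$$\mu=\mathrm E[\varphi(u)],\qquad z=\mathrm E[\varphi(u)x]/\mu.$$

**Theorem 1.** The matrix $G$ is the Hessian of $\psi(\theta)=\frac12\mathrm E[\varphi(u)^2]$. The gradient of $\psi$ is $\eta=\mu\,(z,1)$, where

$$\mu=|w|Q_1(h),\qquad z=R(h)\hat w,\qquad R=Q_0/Q_1. \tag{7}$$

The function $R$ is increasing, and $\theta\mapsto(\mu,z)$ is a diffeomorphism from $\{w\ne0\}$ onto $\{\mu>0,\ z\ne0\}$. For any error signals $e_k$, the rule $G\dot\theta=\sum_ke_kx_k^*$ is equivalent to $\dot\eta=\sum_ke_kx_k^*$.

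*Proof.* Since $P(u=0)=0$, we may differentiate twice under the expectation. This gives $\nabla\psi=\mathrm E[\varphi(u)x^*]$ and $\nabla^2\psi=G$. Gaussian integration by parts gives $\mathrm E[\varphi(u)x]=Q_0(h)w$, and (7) follows.

The number $1/R(h)$ is the mean of the density proportional to $e^{-hy-y^2/2}$ on $y>0$. Its derivative in $h$ is minus the variance of that density, and it decreases from $\infty$ to $0$. Thus $z$ determines $h$ and $\hat w$ smoothly, and $\mu$ then determines $|w|$. Finally, $\dot\eta=G\dot\theta$. ∎

**Remark:** That a natural gradient flow for a Hessian metric is a mirror flow is well known (see Raskutti and Mukherjee, 2015). The potential $\psi$ is the one behind the matching loss of Auer, Herbster and Warmuth (1996).

We call $\theta$ *regular* when $|w|\asymp1$ and $h=O(\sqrt{\log m})$.

**Lemma 1.** Let $\theta$ be regular with firing probability $p$, and let $|\theta'-\theta|\le1/\log m$. Then all eigenvalues of $G(\theta')$ are $\approx p$, and

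$$\|G(\theta')^{-1}-G(\theta)^{-1}\|\lesssim|\theta'-\theta|/p.$$

*Proof.* The matrix $G/p$ is the identity except on a plane, where it is the second moment matrix of $(Z,1)$ given $Z>h$. The trace of this $2\times2$ matrix is $O(1+h^2)$. Its determinant is $\mathrm{Var}(Z\mid Z>h)$. This is at least $(1+|h|)^{-2}/12$, because the conditional density is at most $1+|h|$. So the eigenvalues of $G/p$ are $\approx1$.

On the segment from $\theta$ to $\theta'$, the threshold changes by $O(1/\sqrt{\log m})$, so $p$ changes by a bounded factor by (2). On that segment, the derivative of (3) has norm $\lesssim g(h)\lesssim p$. Both claims follow. ∎

By Theorem 1, a unit that responds to just one example moves along a straight line in $\eta$. Its weights grow extremely fast along this line.

**Runaway Lemma.** Let $\theta^0$ be regular with threshold $h^0\ge c\sqrt{\log m}$, where $c>0$. Let $|x|^2/n=1+O(n^{-1/3})$ and $w^0\cdot x=O(\sqrt{\log m})$. For $-1\le s\le\log m$, let $\theta^s$ be the parameter with dual coordinates $\eta^0+s\mu^0x^*/\sqrt n$. Then $h^s>0$ and

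$$(h^s)^2=(h^0)^2+s^2+O(1),\qquad |w^s|\approx e^{s^2/2},\qquad p^s\approx p^0e^{-s^2/2}. \tag{8}$$

Moreover, $U(s)=\theta^s\cdot x^*$ is increasing, $U(-1)<0$, and $U(s)\approx\sqrt n\,e^{s^2/2}$ for $s\ge1$.

*Proof.* We have

$$\mu^s=\mu^0(1+s/\sqrt n),\qquad z^s=\frac{z^0+sx/\sqrt n}{1+s/\sqrt n}.$$

Since $z^0\cdot x=O(\log m)$, we get $|z^s|^2=|z^0|^2+s^2+o(1)$. So $\theta^s$ is well defined and $h^s\to\infty$. By (2), $R(h)^2=h^2+O(1)$ for large $h$, which gives the first relation in (8). The other two follow from (2), $|w^s|=\mu^s/Q_1(h^s)$ and $p^s=Q_0(h^s)$.

Next, $U'(s)=\mu^0x^{*T}G(\theta^s)^{-1}x^*/\sqrt n>0$. The remaining claims follow from

$$U(s)=|w^s|\Bigl(\frac{z^s\cdot x}{|z^s|}-h^s\Bigr),\qquad z^s\cdot x=s\sqrt n\,(1+o(1))+O(\log m).\qquad∎$$

## 4 Rarely firing units of a random network

From now on, $p_i$, $h_i$ and $\mu_i$ denote initial values. A fraction of about $p^\gamma$ of the units have $p_i\le p$, and about $mp^{1+\gamma}$ of these fire on a given example. The rarest unit that fires on it thus has a firing probability near

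$$p_*=m^{-\rho}.$$

By Lemma 1, its speed under (5) is about $q/p_*\asymp m^{\rho-\rho_c}$. This is the origin of the critical value in (1).

To make the argument precise, assume $\Delta>0$ and fix

$$0<\delta\le\min\Bigl\{\frac{\rho^2(1-\rho)}{200},\frac\Delta{20}\Bigr\},\qquad M=m^\delta,\qquad N\le M^\rho. \tag{9}$$

Any positive power of $M$ absorbs logarithmic factors. We call a unit *live* if it initially fires on some training input. A live unit is *rare* if $p_i\le M^9p_*$.

**Lemma 2.** With high probability, the initial state has the following properties.

(a) All units are regular. For all $i$ and $0\le k\le N$, we have $u_{ik}\ne0$ and
$$m^{-2}\le|v_i|\le\log m,\qquad w_i\cdot x_k=O(\sqrt{\log m}),\qquad |x_k|^2/n=1+O(n^{-1/3}).$$

(b) Every live unit has $p_i\ge p_*/M$, and $m^{-1}\sum_{\text{live}}1/p_i\le M^{(1+\rho)/2}$.

(c) Every example $k$ has $\gtrsim mM^{-3}$ *anchors*. These are units with $|v_i|\ge1$, $p_i\asymp M^{-3\rho}$, $u_{ik}\ge M^{-2}$, and $u_{ij}\le-M^{-2}$ for all other examples $j$.

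(d) There are at most $M^{10/\rho}$ rare units. If a rare unit $i$ fires on $x_k$, the projection of every other training input on $\mathrm{span}(w_i,x_k)$ has length at most $h_i/2$.

(e) For every example $k$ and either sign, some unit with $v_i$ of that sign, $|v_i|\ge1$ and $p_i\le M^{1/2}p_*$ fires on $x_k$.

The proof is in Appendix I, and we work on this event. Units that are not live never move. The others are controlled by the accumulated error

$$J(t)=\int_0^t\sum_k|r_k|\,dt'.$$

We call a live unit *slow* as long as $qJ(t)/p_i\le1/M$.

**Lemma 3.** (i) A slow unit satisfies $|\dot\theta_i|\lesssim q\dot J/p_i$. The slow units together contribute at most $M\dot J$ to each $|\dot f_t(x_k)|$, and at most $MJ$ to $\|f_t\|=(\mathrm E_xf_t(x)^2)^{1/2}$.

(ii) As long as $J(t)\le m^{1-\beta}M^{-6}$, we have $K(t)\succeq M^{-3}I$. Consequently, for $t'\le t$,

$$J(t)-J(t')\le NM^3\max_k|r_k(t')|. \tag{10}$$

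*Proof.* (i) The speed bound follows from (5) and Lemma 1 while the displacement is at most $1/\log m$. It gives a displacement $\lesssim1/M$, so this restriction is never reached. By Lemma 2(b), the contribution to $|\dot f_t(x_k)|$ is

$$\lesssim m^{-\beta}\sqrt n\,q\dot J\sum_{\text{live}}\frac1{p_i}\le M^{(1+\rho)/2}\dot J.$$

The bound on $\|f_t\|$ follows in the same way from $\|\varphi(\theta\cdot x^*)-\varphi(\theta'\cdot x^*)\|\le|\theta-\theta'|$.

(ii) An anchor has $qJ/p_i=O(M^{-3}/\sqrt n)$. It is therefore slow, and its potentials $u_{ij}$ move by $\lesssim M^{-3}$ and keep their signs. By Lemma 1, an anchor of $k$ adds to $K$ a matrix whose only nonzero entry is in position $(k,k)$ and is $\gtrsim M^{3\rho}/m$. Every other unit adds a positive semidefinite matrix. Hence $K\succeq M^{-3}I$, and $|r|$ decays at rate at least $M^{-3}$. Integrating $\dot J\le\sqrt N|r|$ gives (10). ∎

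## 5 Learning below the critical bias

Let $f_t^{\rm lin}$ be the solution of (6) with the kernel frozen at $t=0$. Its limit $f_\infty^{\rm lin}$ is the kernel interpolant of the data. The following proof adapts the counting of sign changes in Du et al. (2019) to units of very unequal speeds.

**Theorem 2.** Let $\rho<\rho_c$ and $\beta<1$. There are $\nu,c>0$ such that the following holds with high probability when $N\le m^\nu$. Every solution of (5) exists for all time and converges to a network with zero training error. For all $t$, all $i$ and $0\le j\le N$,

$$|\theta_i(t)-\theta_i(0)|\le m^{-c},\qquad |f_t(x_j)-f_t^{\rm lin}(x_j)|\le m^{-c}.$$

*Proof.* Put $c_1=(1-\beta)/3$ and $c_2=\min(\Delta,c_1,c_1\gamma)$. In (9), take also $\delta\le c_2/20$, and put $\nu=\rho\delta$.

While $J\le M^4$, inequality (10) applies and gives $J\le NM^3\log m\le M^4/2$. Hence $J\le M^4$ always. By Lemma 2(b), every live unit has $qJ/p_i=O(M^5m^{-\Delta})$. It is thus slow, and its path has length $\lesssim M^5m^{-\Delta}$. Together with Lemma 3(ii), this proves everything except the comparison with $f^{\rm lin}$.

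Say that a unit *switches* if one of $u_{i0},\dots,u_{iN}$ ever vanishes. By Lemma 1,

$$|K_{jk}(t)-K_{jk}(0)|\lesssim\frac1m\sum_{\text{live}}\frac1{p_i}\Bigl(M^5m^{-\Delta}+1\{i\text{ switches}\}\Bigr). \tag{11}$$

The first part of the sum is at most $M^6m^{-\Delta}$. We divide the second part at $p_i=m^{-c_1}$.

Given the network, a unit is live with probability at most $Np_i$. So the sum of $1/(mp_i)$ over all live units with $p_i\le m^{-c_1}$ has expectation at most $NP(p_i\le m^{-c_1})\lesssim Nm^{-c_1\gamma}$, by (17) in Appendix I.

The potentials of a unit with $p_i>m^{-c_1}$ move by $\lesssim\sqrt n\,qM^4m^{c_1}=M^4m^{-2c_1}$. It can switch only if $\min_j|u_{ij}(0)|\le M^5m^{-2c_1}$, which has probability $O(M^6m^{-2c_1})$. The sum of $1/(mp_i)$ over units with these two properties has expectation $O(M^6m^{-c_1})$.

By Markov's inequality, with high probability the left side of (11) is at most $\omega=M^7m^{-c_2}$ for all $t,j,k$. The difference $d$ between the residuals of $f$ and $f^{\rm lin}$ satisfies

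$$\dot d=-K(0)d-(K(t)-K(0))r,\qquad d(0)=0.$$

Hence $\int_0^\infty|d|\,dt\le M^3N\omega M^4\le M^8\omega$. Lemmas 1 and 2(b) give $|K_{jk}(0)|\le M$, so (6) yields

$$|f_t(x_j)-f_t^{\rm lin}(x_j)|\le\omega M^4+M\sqrt N\,M^8\omega\le M^{18}m^{-c_2}\le m^{-c_2/10}.\qquad∎$$

## 6 Memorization above the critical bias

When $\rho>\rho_c$, the rare units remove the errors so quickly that $J(\infty)$ tends to zero. The other units then receive almost no learning signal.

**Theorem 3.** Let $\rho>\rho_c$. There are $\nu,c>0$ such that the following holds with high probability when $N\le m^\nu$. Every solution of (5) exists for all time and converges, and

$$f_\infty(x_k)=y_k\quad(1\le k\le N),\qquad\sup_{t\ge0}\|f_t\|\le m^{-c}.$$

*Proof.* Put $\nu=\rho\delta$ and $\epsilon=p_*/q\asymp m^{-\Delta}$. Let $\mathcal R_k$ be the set of rare units that initially fire on $x_k$. These sets are disjoint by Lemma 2(d). Consider the longest time interval starting at $0$ on which $J\le M^7\epsilon$ and, for all $k$ and $i\in\mathcal R_k$,

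$$\eta_i(t)=\eta_i(0)+s_i(t)\mu_i\xi_k,\qquad-1\le s_i(t)\le\log m. \tag{12}$$

On this interval, all live units that are not rare are slow, and Lemma 3(ii) applies. The parameters stay in a compact subset of the domain. We show that the interval cannot end.

*A rare unit sees only its own example.* Under (12), $w_i(t)$ lies in $\mathrm{span}(w_i(0),x_k)$, and its threshold exceeds $h_i/2$ by (8). Lemma 2(d) gives the strict inequality $u_{ij}<0$ for every other example $j$. By continuity and Theorem 1, the unit continues along the line (12), with

$$\dot s_i=q\,v_ir_k\varphi'_{ik}/\mu_i. \tag{13}$$

It does not move where $U(s_i)<0$. So $s_i$ never falls below the zero of $U$, which lies in $(-1,0)$.

*The outputs of the rare units stay bounded.* Let $F_i=m^{-\beta}v_i\varphi(u_{ik})$ for $i\in\mathcal R_k$. The Runaway Lemma gives

$$|F_i|\lesssim|v_i|\,m^{-\lambda}e^{s_i^2/2},\qquad\text{with}\ \approx\ \text{when }s_i\ge1. \tag{14}$$

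Since $U$ is increasing, (13) shows that each $\dot F_i$ is a nonnegative multiple of $r_k$. Lemma 3(i) gives $|\dot r_k+\sum_{\mathcal R_k}\dot F_i|\le M\dot J$. Therefore, almost everywhere,

$$\frac d{dt}|r_k|+\sum_{i\in\mathcal R_k}|\dot F_i|\le M\dot J. \tag{15}$$

Integrating gives $|F_i|\le|F_i(0)|+\log m+M^8\epsilon\lesssim1$. By (14) and $|v_i|\ge m^{-2}$, we get $s_i=O(\sqrt{\log m})$. The upper limit in (12) is thus never reached.

*The accumulated error stays small.* Let $t_k$ be the first time at which $|r_k|\le M^3\epsilon$. Before $t_k$, the residual has the sign of $y_k$. Take the unit of that sign from Lemma 2(e). It keeps firing on $x_k$, and (13) gives

$$\frac{q|v_i|}{\mu_i}\int_0^t|r_k|\,dt'=s_i(t)\le\log m\qquad(t\le t_k).$$

Since $\mu_i=O(M^{1/2}p_*)$, the integral of $|r_k|$ up to $t_k$ is at most $M\epsilon$. In particular, $t_k\le M^{-2}$ if our interval lasts that long.

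After $t_k$, inequality (15) gives $|r_k|\le M^3\epsilon+MJ$. So for $t\le M^{-2}$,

$$J(t)\le NM\epsilon+NM^{-2}\bigl(M^3\epsilon+MJ(t)\bigr).$$

Since $N/M\to0$, this implies $J(t)\le M^2\epsilon$. At time $M^{-2}$, all residuals are then at most $2M^3\epsilon$ in absolute value. From that time on, (10) gives

$$J\le M^2\epsilon+2NM^6\epsilon\le M^7\epsilon/2.$$

The interval is therefore $[0,\infty)$. Because $J(\infty)$ is finite, the slow units and all the $s_i$ converge. The residuals tend to zero by Lemma 3(ii).

*The output on new inputs stays small.* The slow units contribute at most $M^8\epsilon=O(m^{-\Delta/2})$ to $\|f_t\|$. The output of a rare unit with current threshold $h$ has norm $m^{-\beta}|v_i||w_i(t)|Q_2(h)^{1/2}$. Here $m^{-\beta}|v_i||w_i(t)|\lesssim1$ by (8), (14) and $|F_i|\lesssim1$. Also $Q_2(h)\lesssim M^9p_*$ by (2) and (8). All rare units together thus contribute

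$$\lesssim M^{10/\rho}(M^9p_*)^{1/2}\le m^{-\rho/3}.\qquad∎$$

**Remark:** The bound is uniform in time, so early stopping does not help. For $\beta=1$, every $\sigma_b>0$ is above the critical value once the width is a sufficiently high power of $n$. For $\beta=1/2$ and $\kappa=1$, we have $\rho_c=1$, so a layer that is only as wide as its input is always below it.

## 7 Learning curve and generalization

We now identify the unit that stores an example. Let $\rho>\rho_c$, so that $\lambda>1-\rho>0$. A *candidate* for example $k$ is a unit that initially fires on $x_k$ and has $v_iy_k>0$. Put $\ell_i=\mu_i/|v_i|$, let $i(k)$ be the candidate with the least $\ell_i$, and define

$$S=\sqrt{2\lambda\log m},\qquad T_k=S\,\ell_{i(k)}/q.$$

**Theorem 4.** In the setting of Theorem 3, let $y_k=\pm1$, and let the data be independent of the initial network. The limits in (a) and (b) hold in probability, uniformly in the choice of $k$.

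(a) One unit stores the example: $\sup_t|f_t(x_k)-F_{i(k)}(t)|\to0$. The final weight vector of this unit has length $m^{\lambda+o(1)}$, and its final firing probability is $m^{-1-\Delta+o(1)}$.

(b) The example is stored abruptly. For every $\alpha\in(0,1)$,

$$\sup_{t\le(1-\alpha)T_k}|f_t(x_k)|\to0,\qquad\sup_{t\ge(1+\alpha)T_k}|f_t(x_k)-y_k|\to0.$$

(c) There is a deterministic time $\bar t=m^{-\Delta+o(1)}$ such that $P(T_k>\tau\bar t)\to\exp(-\tau^{1/\rho})$ for every $\tau>0$. Any fixed number of the $T_k/\bar t$ are asymptotically independent. If $N\to\infty$, then in probability

$$\frac1N\sum_kr_k(\tau\bar t)^2\to\exp\bigl(-\tau^{1+\sigma_w^2/\sigma_b^2}\bigr). \tag{16}$$

*Proof.* Appendix II gives a number $\bar\ell=m^{-\rho+o(1)}$ with the following property. For any fixed number of examples, the values $\ell_i/\bar\ell$ of their candidates converge to independent Poisson processes, each with mean number $\tau^{1/\rho}$ of points in $[0,\tau]$. It also shows that $|v_{i(k)}|\ge1/\log m$ with high probability.

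Consequently, with high probability:

- the unit $i(k)$ is rare, with $p_{i(k)}=m^{-\rho+o(1)}$;
- every other candidate has $\ell_i\ge(1+1/\sqrt{\log m})\,\ell_{i(k)}$;
- at most $\log m$ candidates have $\ell_i<2\ell_{i(k)}$.

Write $s=s_{i(k)}$. By (14) and $|F_{i(k)}|\lesssim1$, we always have $s^2\le S^2+O(\log\log m)$.

(a) Up to time $t_k$, equation (13) gives $s_i=s\,\ell_{i(k)}/\ell_i$ for every rare candidate. By (14),

$$|F_i|\lesssim m^{-\lambda(1-\ell_{i(k)}^2/\ell_i^2)}.$$

The candidates other than $i(k)$ with $\ell_i<2\ell_{i(k)}$ contribute $\lesssim e^{-\lambda\sqrt{\log m}}$ in total. Each remaining rare candidate contributes $\lesssim m^{-3\lambda/4}$. A unit of $\mathcal R_k$ with the opposite sign has $s_i\le0$ and contributes $\lesssim m^{-\lambda}$, and the same bound holds for every $|F_i(0)|$. There are at most $M^{10/\rho}\le m^{\lambda/20}$ rare units, so all these terms sum to $o(1)$.

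After $t_k$, the total variation of all the $F_i$, $i\in\mathcal R_k$, is at most $M^3\epsilon+M^8\epsilon$ by (15). The slow units contribute at most $M^8\epsilon$ throughout. This proves the first claim.

It follows that $|F_{i(k)}(\infty)|\to1$, so $e^{s(\infty)^2/2}\approx m^\lambda$ by (14). Now use (8) and $\rho+\lambda=1+\Delta$.

(b) For $t\le t_k$, we have

$$\frac{s(t)}S=\frac1{T_k}\int_0^t|r_k|\,dt'.$$

By (15), $|r_k|$ increases by at most $o(1)$ over any interval, so $|r_k|\le1+o(1)$. For $t\le\min\{t_k,(1-\alpha)T_k\}$, we thus have $s\le(1-\alpha/2)S$. Then (14) and (a) give $f_t(x_k)=o(1)$. This forces $t_k>(1-\alpha)T_k$ and proves the first limit.

Fix $\alpha'\in(0,1)$ and suppose that $|r_k(t)|\ge\alpha'$ for some $t\ge(1+\alpha)T_k$. Then $|r_k|\ge\alpha'/2$ at all earlier times, so $t_k>t$. Applying the first limit with $\alpha\alpha'/4$ in place of $\alpha$, we obtain

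$$s(t)/S\ge1-\alpha\alpha'/4+\alpha\alpha'/2-o(1).$$

This contradicts $s\le(1+o(1))S$.

(c) Put $\bar t=S\bar\ell/q$. The limit law and the independence follow from the Poisson limit. Since the limit law is continuous, (b) shows that $r_k(\tau\bar t)^2-1\{T_k>\tau\bar t\}\to0$ in probability, uniformly in $k$. These differences are bounded on the event of Lemma 2, so their average also tends to zero. Chebyshev's inequality for the average of the indicators gives (16). ∎

The exponent $\nu$ in Theorems 2 and 3 depends only on $\rho$, $\beta$ and a lower bound for $\Delta$. We may therefore take many more examples than input dimensions. The transition then separates successful generalization from complete failure.

**Theorem 5.** Let $\beta=1/2$ and $\sigma_b\ne\sigma_w$. Let $y_k=f^\circ(x_k)$, where $f^\circ(x)=\bar w\cdot x$ for a deterministic unit vector $\bar w$. Fix any $D>1$ and put $N=\lceil n^D\rceil$. For every sufficiently small $\kappa>0$, the final training error is zero with high probability, and in probability

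$$f_\infty(x_0)-f^\circ(x_0)\to0\quad\text{if }\sigma_b<\sigma_w,\qquad\quad\inf_{t\ge0}\|f_t-f^\circ\|\to1=\|f^\circ\|\quad\text{if }\sigma_b>\sigma_w.$$

*Proof.* As $\kappa\to0$, we have $\rho_c\to1/2$, so $\Delta$ stays bounded below and eventually $D\kappa<\nu$. The labels are at most $\log m$ in absolute value with high probability. Theorem 3 gives the second case.

In the first case, by Theorem 2 it suffices to treat $f_\infty^{\rm lin}$. This is the interpolant of least norm in the Hilbert space $\mathcal H$ with reproducing kernel

$$K(x,x')=\frac1{mn}\sum_iv_i^2\,1_i(x)1_i(x')\,x^{*T}G(\theta_i(0))^{-1}x'^*,$$

where $1_i(x)$ indicates that unit $i$ initially fires on $x$. By (3), $\mathrm E_xK(x,x)=\frac{n+1}{mn}\sum_iv_i^2\le2$ with high probability.

Consider $\tilde f(x)=f^\circ(x)\cdot\frac2m\sum_iv_i^21_i(x)$. Since $G\preceq I$, with high probability

$$\|\tilde f\|_{\mathcal H}^2\le\frac{4n}m\sum_iv_i^2\le5n.$$

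Given $x_k$, the $1_i(x_k)$ are independent fair coins. Bernstein's inequality gives $\max_k|\tilde f(x_k)-y_k|\lesssim m^{-1/2}$ with high probability. Since $K(0)\succeq M^{-3}I$, these errors can be corrected by a function of squared norm $\lesssim NM^3/m$. Hence $\|f_\infty^{\rm lin}\|_{\mathcal H}\le3\sqrt n$.

We now condition on the network and use the Rademacher bound for kernel classes (see Bartlett and Mendelson, 2002). For a 1-Lipschitz loss and a ball of radius $B$ in $\mathcal H$, the expected supremum of the risk minus the empirical risk is $O(B\sqrt{\mathrm E_xK(x,x)/N})$. With the absolute loss, this gives

$$\mathrm E_x|f_\infty^{\rm lin}(x)-f^\circ(x)|=O_p\bigl(\sqrt{n/N}\bigr).\qquad∎$$

## 8 Conclusions

Under the closed-form unit-wise natural gradient, whether a wide random layer stays near its initial state depends on the share $\rho$ of the bias in the variance of its potentials. Below $\rho_c$, the network is a kernel machine. Above $\rho_c$, it becomes a table of its training examples, filled in one entry at a time by the units with the smallest initial mean outputs relative to their output weights. Since $\rho_c$ decreases as the width grows, widening a network can move it from the first phase to the second.

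The results concern one hidden layer, continuous time and the undamped rule, and the exponent $\nu$ is small and not optimized. We have not treated finite step sizes, the critical point $\rho=\rho_c$, the case $\beta=1$ below it, or deeper layers, where (3) is only an approximation.

## Appendix I: Proof of Lemma 2

We condition each $w_i(0)$ on $\bigl||w_i|/\sigma_w-1\bigr|\le n^{-1/3}$. This changes the joint law by $o(1)$ in total variation, and the units remain independent and rotation invariant. Part (a) follows from Gaussian estimates and a union bound.

Given $|w_i|$, the threshold is $N(0,\sigma_b^2/|w_i|^2)$. For any fixed $C$, its density is $(1+o(1))\sqrt\gamma\,g(\sqrt\gamma h)$ uniformly on $|h|\le C\sqrt{\log m}$. The remaining probability is below any prescribed power of $1/m$ when $C$ is large. By (2),

$$P(p_i\le p)\approx P(p/2\le p_i\le p)\approx p^\gamma\qquad(m^{-2}\le p\le1/2). \tag{17}$$

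We use two kinds of conditioning.

- Given the network, unit $i$ fires on the examples independently with probability $p_i$.
- Given an input $x_k$ with norm as in (a), the units are independent. A unit with given $|w_i|$, $v_i$ and $h_i=O(\sqrt{\log m})$ fires on $x_k$ with probability $(1+o(1))p_i$.

For the second statement, note that $\hat w_i\cdot x_k$ has the law of $Z_1|x_k|/|\mathbf Z|$ with $\mathbf Z\sim N(0,I_n)$. The ratio $|x_k|/|\mathbf Z|$ is $1+O(n^{-1/3})$ except with probability $O(e^{-cn^{1/3}})$.

(b) By (17), the expected number of live units with $p_i\le p$ is $\lesssim Nmp^{1/\rho}$. At $p=p_*/M$, this is $\lesssim M^{\rho-1/\rho}\to0$. The sum in (b) has expectation at most $N\le M^\rho$. Markov's inequality gives both claims.

(c) Given $x_k$, count the units that fire on it and have $|v_i|\ge1$ and $M^{-3\rho}/2\le p_i\le M^{-3\rho}$. This count is binomial with mean $\approx mM^{-3}$. By Chernoff's bound, it exceeds half its mean for all $k$ with high probability.

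Given such a parameter $\theta_i$, the probability that the unit fires on $x_k$ but violates one of the margin conditions is $\lesssim p_i(M^{-2}+Np_i)$. The expected number of these pairs $(i,k)$ is

$$\lesssim NmM^{-3}(M^{-2}+NM^{-3\rho})\le2mM^{-3-\rho}.$$

By Markov's inequality, removing all of them leaves enough anchors for every example.

(d) The expected number of pairs $(i,k)$ in which a rare unit $i$ fires on $x_k$ is $\lesssim NM^{9/\rho}$. This gives the first claim. Given $\theta_i$ and $x_k$, the projection of another input on their plane is a standard two-dimensional Gaussian. Its length exceeds $h_i/2$ with probability $e^{-h_i^2/8}\lesssim(M^9p_*)^{1/4}$. The expected number of violations is $\lesssim N^2M^{9/\rho+9/4}m^{-\rho/4}$, which tends to zero by (9).

(e) Given $x_k$, the number of units in question is binomial with mean $\gtrsim m(M^{1/2}p_*)^{1/\rho}=M^{1/(2\rho)}$. A union bound over $k$ and the two signs completes the proof. ∎

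## Appendix II: Poisson limit of the candidates

For $h\sim N(0,1/\gamma)$, put

$$H(a)=\mathrm E\bigl[Q_0(h);\ \sigma_wQ_1(h)\le a\bigr].$$

As $h\to\infty$, replacing $h$ by $h+y/h$ multiplies $Q_1(h)$ by $e^{-y}+o(1)$. It multiplies

$$\int_h^\infty Q_0(h')g(\sqrt\gamma h')\,dh'\sim\text{const}\cdot h^{-2}e^{-(1+\gamma)h^2/2}$$

by $e^{-(1+\gamma)y}+o(1)$. Hence $H(\tau a)/H(a)\to\tau^{1/\rho}$ as $a\to0$.

The function $H$ is positive, increasing and bounded, so $H(2a)\le CH(a)$ for all $a>0$. The ratio $H(\tau a|v|)/H(a)$ is therefore bounded by a polynomial in $|v|$. Dominated convergence gives

$$\mathrm EH(\tau a|v|)\sim\tau^{1/\rho}\,\mathrm E|v|^{1/\rho}\,H(a).$$

Define $\bar\ell$ by $\frac m2\mathrm EH(\bar\ell|v|)=1$. Then $\bar\ell=m^{-\rho+o(1)}$.

Condition on data whose norms are as in Lemma 2(a). The units are then independent and identically distributed. By the estimates of Appendix I, a unit is a candidate for $k$ with $\ell_i\le\tau\bar\ell$ with probability

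$$\bigl(\tau^{1/\rho}+o(1)\bigr)/m.$$

The expected number of units with $\ell_i\le\tau\bar\ell$ that fire on two given examples, averaged over the data, is

$$m\,\mathrm E[p_i^2;\ \ell_i\le\tau\bar\ell]\le m^{1+o(1)}\bar\ell^{\,2+\gamma}+o(1)\to0.$$

The Poisson limit of the multinomial distribution now shows that the counts in disjoint intervals, and for distinct examples, converge to independent Poisson variables with the stated means. None of the estimates depends on which examples are chosen.

Finally, the expected number of candidates with $\ell_i\le\tau\bar\ell$ and $|v_i|<1/\log m$ is at most

$$O\bigl(mH(\tau\bar\ell)\bigr)\,P(|v|<1/\log m)+o(1)\to0.$$

Since $\ell_{i(k)}/\bar\ell$ is tight, $|v_{i(k)}|\ge1/\log m$ with high probability. ∎
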